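# The Price of Replacing the Min-Max-Min Oracle in Model-free Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free algorithms for low-rank MDPs learn features by solving a min-max-min problem. For a realizable feature class, Modi et al. showed that a short sequence of ordinary optimization problems can replace it. We determine what this replacement costs when the best $d$-dimensional candidate has nonzero error. The min-max-min solution is within a factor $2$ of the best candidate, and no learner does better. In contrast, a learner that makes polynomially many calls to minimization oracles, with any losses, loses a factor $\Omega(d/\log d)$ if it returns $d$ features. If it may return $rd$ features, its optimal factor as $d\to\infty$ is exactly
$$1+\frac{(r+1)^2}{4\sqrt r\,(r-1)}\qquad\text{for }1<r\le 3+2\sqrt2,$$
and $2$ for larger $r$. Thus $3+2\sqrt2\approx5.83$ is the sharp amount of overparameterization at which minimization matches min-max-min.

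## 1 Introduction

A representation is useful in reinforcement learning (RL) when it serves many downstream tasks. Modi et al. (2024) turned this requirement into an objective. Their algorithm MOFFLE looks for a feature map in a class $\Phi$ that linearly predicts the Bellman backup of every function in a discriminator class $\mathcal V$. After a correction for double sampling, this is a min-max-min problem.

An oracle for such a problem is a strong assumption. Modi et al. therefore also give a greedy procedure, which alternates between least squares and a search for one poorly predicted discriminator. Later model-free algorithms build on it (Zhang et al., 2022; Mhammedi et al., 2023). If $\Phi$ contains the true features of a rank-$d$ MDP, both methods drive the error to zero, and they differ only by polynomial factors in sample complexity.

In applications, the dimension $d$ is a design choice and no candidate is exact. Can the min-max-min oracle still be replaced?

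We show that it cannot, either by the greedy procedure or by any other efficient scheme built on minimization. The obstruction holds with unlimited data and perfect coverage. It can be removed by returning more features than the benchmark uses, and we find the exact tradeoff between width and accuracy. With $r^*:=3+2\sqrt2$, it is
$$
\alpha(r):=1+\beta(r),\qquad
\beta(r):=\begin{cases}\dfrac{(r+1)^2}{4\sqrt r\,(r-1)}&1<r\le r^*,\\[2mm] 1& r\ge r^*.\end{cases}\tag{1}
$$
The function $\alpha$ is continuous and exceeds $2$ exactly when $r<r^*$. For example, $\alpha(1.1)\approx11.5$ and $\alpha(2)\approx2.59$.

**Summary of contributions.**

- Section 2 defines the problem and the oracle model, and Section 3 discusses earlier work.
- Section 4 sets the baseline. The min-max-min objective attains factor $2$, which is optimal at every width.
- Section 5 gives our lower bounds for minimization oracles: $\Omega(d/\log d)$ at width $d$, and $\alpha(r)$ at width $rd$. It also shows that the barrier persists for proper learners when the classes are explicit circuits.
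- Section 6 gives an algorithm that attains $\alpha(r)$ using only least squares and witness search.
- Section 7 contains the proofs. The published facts they use are stated in Appendix A.

## 2 Problem Setting

We study the representation learning step at one level $h$ of an episodic MDP. An exploratory policy induces a distribution $\rho$ over pairs $(x,a)$, and the next state is $x'\sim T_h(\cdot\mid x,a)$. We are given a finite class $\Phi$ of maps $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$, and a finite class $\mathcal V$ of discriminators $v:\mathcal X\to[0,1]$.

The backup of $v$ is $g_v(x,a):=\mathbb E[v(x')\mid x,a]$. For a feature map $\psi$ of any dimension, let
$$
\mathrm{err}(\psi,v;B):=\inf_{\|\theta\|_2\le B}\mathbb E_\rho\big[(\langle\psi,\theta\rangle-g_v)^2\big],\qquad
\mathrm{err}(\psi;B):=\max_{v\in\mathcal V}\mathrm{err}(\psi,v;B).
$$
This is the Bellman backup error of Modi et al., on which their exploration and planning guarantees rest. We write $\mathrm{err}(\psi)$ when $B=\infty$. The benchmark is
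$$\mathrm{OPT}:=\min_{\phi\in\Phi}\mathrm{err}(\phi;\sqrt d),$$
and $\phi^*$ denotes a minimizer. Their realizability assumption gives $\mathrm{OPT}=0$. We do not make it.

For a predictor $f$, let $\mathcal L(f,v):=\mathbb E_\rho[(f(x,a)-v(x'))^2]$, and let $\mathcal L_{\mathcal D}$ be the corresponding average over a dataset $\mathcal D$ of $n$ independent transitions. Then
$$\mathcal L(f,v)=\mathbb E_\rho[(f-g_v)^2]+\nu_v,\qquad \nu_v:=\mathbb E_\rho\big[\mathrm{Var}(v(x')\mid x,a)\big].\tag{2}$$

**Oracle model.** Our lower bounds give the learner all of $\Phi$ and unlimited computation. Only access to $\mathcal V$ is charged. The learner knows an index set for $\mathcal V$ and reaches the functions through the following queries.

**Definition 1 (Minimization oracle).** A query of arity $k$ consists of a finite ordered set $\Omega$, a tuple of indices $i_1(\omega),\dots,i_k(\omega)$ for each $\omega\in\Omega$, and an arbitrary real function $F$. The oracle returns the first minimizer of
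$$\omega\mapsto F\big(\omega;\,v_{i_1(\omega)},\dots,v_{i_k(\omega)}\big),$$
together with its $k$ discriminators. Queries may depend on the data and on earlier answers. A learner has *oracle cost* $Q$ if its arities always sum to at most $Q$.

The set $\Omega$ can be arbitrarily large, so one query can search all of $\Phi\times\mathcal V^k$. In the greedy procedure of Modi et al., the fitting step has arity $0$ and the witness search has arity $1$; the inner optimization over weights is part of $F$. Any loss optimized jointly over the features and $k$ discriminators has arity $k$. The min-max-min objective has arity $|\mathcal V|$.

**Learning goal.** A learner of *width* $D$ returns a map $\psi:\mathcal X\times\mathcal A\to\mathbb R^D$. It is *proper* if $\psi\in\Phi$. We seek the smallest factor $\alpha$ for which
$$\mathrm{err}(\psi)\le\alpha\cdot\mathrm{OPT}+\varepsilon$$
can be guaranteed with probability $1-\delta$, with sample size and oracle cost polynomial in $D$, $1/\varepsilon$ and $\log(|\Phi||\mathcal V|/\delta)$.

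## 3 Related Literature

**Representation learning in low-rank MDPs.** The closest work is Modi et al. (2024), whose variance correction follows Antos et al. (2008). Mhammedi et al. (2023) sharpen the analysis of the greedy procedure and remove reachability. Model-based methods use maximum likelihood (Agarwal et al., 2020) and now attain near-optimal rates (Huang and Cheng, 2026). All these guarantees assume realizability. Bellemare et al. (2019) propose a similar worst-case objective for general MDPs. To our knowledge, its optimal approximation factor has not been determined in any oracle model.

**Oracle lower bounds.** Golowich et al. (2024) and Rohatgi and Foster (2025) show, under cryptographic assumptions, that particular regression oracles do not suffice for exploration. We study representation learning instead. Our oracle bounds are unconditional and cover all minimization objectives of polynomial arity at once.

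**Subspace approximation.** Fair PCA seeks a subspace that is good for each of several explicitly listed groups, and extra dimensions are known to help (Tantipongpipat et al., 2019; Song et al., 2024). Here the tasks are exponentially many, and their backups are never observed.

**Related techniques.** Our lower bounds combine two known ways of hiding information.

- Concentration of measure conceals a thin direction of a convex body, as in Brieden et al. (2001).
- Random signs on a large state space make bias look like noise, as in double-sampling lower bounds (Duan et al., 2021).

Amplifying hardness in the polynomial hierarchy with pseudorandom objects goes back to Umans (1999). Our algorithm uses the online PCA relaxation (Warmuth and Kuzmin, 2008; Arora et al., 2013), and its rounding resembles randomized range finding (Halko et al., 2011). Amortila et al. (2023) study optimal approximation factors for a different RL problem, linear off-policy evaluation.

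| Access | Width | Lower bound | Upper bound |
|---|---|---|---|
| Unrestricted, or min-max-min | any $D\ge d$ | $2$ | $2$ |
| Minimization | $d$ | $\Omega(d/\log d)$ | $d+2$ |
| Minimization | $rd$, $\ 1<r\le r^*$ | $\alpha(r)-o(1)$ | $\alpha(r)+o(1)$ |
| Minimization | $rd$, $\ r>r^*$ | $2$ | $2$ |

*Table 1: Approximation factors proved here, for polynomial oracle cost and large $d$.*

## 4 Min-Max-Min Representation Learning

The objective of Modi et al. is
$$
\hat\phi\in\arg\min_{\phi\in\Phi}\max_{v\in\mathcal V}\Big\{\min_{\|\theta\|\le\sqrt d}\mathcal L_{\mathcal D}(\langle\phi,\theta\rangle,v)-\min_{\tilde\phi\in\Phi,\ \|\tilde\theta\|\le\sqrt d}\mathcal L_{\mathcal D}(\langle\tilde\phi,\tilde\theta\rangle,v)\Big\}.\tag{3}
$$
Without realizability, the second term no longer estimates $\nu_v$. The objective is optimal all the same.

We say that a learner *fails at factor $\alpha$ with margin $\varepsilon_0$* if, on some instance, its output satisfies $\mathrm{err}(\psi)\ge\alpha\cdot\mathrm{OPT}+\varepsilon_0$ with probability at least $3/4$. In Theorems 1(b), 2 and 3, the learner may use any fixed number $n$ of episodes and choose its actions adaptively. No constant depends on $n$.

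**Theorem 1.**

(a) If $n\ge\tilde O\big(d^2(d+\log(|\Phi||\mathcal V|/\delta))/\varepsilon^2\big)$, then $\mathrm{err}(\hat\phi;\sqrt d)\le2\,\mathrm{OPT}+\varepsilon$ with probability at least $1-\delta$.

(b) For every $\gamma\in(0,1)$ there is $c>0$ such that, for all $D\ge d\ge2$, every learner of width $D$ fails at factor $2-\gamma$ with margin $c/D^4$. This holds even with unrestricted access to $\mathcal V$.

## 5 Lower Bounds for Minimization Oracles

Our first bound covers learners with little or no spare width.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all $D\ge d\ge3$ and $Q\ge1$, every learner of width $D$ and oracle cost $Q$ fails at factor
$$\frac{c\,D}{D-d+\log(2Q)}$$
with margin $c/D^4$.

In particular, a proper learner needs oracle cost $e^{\Omega(d)}$ to reach any constant factor. The next theorem gives the exact constant at proportional width.

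**Theorem 3.** Fix $r\in(1,r^*)$ and $\gamma\in(0,1)$. There is $c>0$ such that, for all large $d$, every learner of width $D=\lfloor rd\rfloor$ and oracle cost $Q\le e^{cd}$ fails at factor $\alpha(r)-\gamma$ with margin $c/D^4$.

The hard instances have two actions and horizon two. They are low-rank and reachable in the sense of Modi et al., with rank and inverse reachability $O(D^2)$. They also have $\log(|\Phi||\mathcal V|)=O(D^2\log D+\log Q)$, so Eq. (3) succeeds on them with polynomially many samples. The class $\mathcal V$ can be read as a class of last-step rewards. It is then the planning discriminator class of Modi et al., with trivial features at the last step.

For proper learners, the barrier does not depend on black-box access.

**Theorem 4.** Fix $\gamma\in(0,1)$, and let $\Phi$ and $\mathcal V$ be given by circuits that evaluate a member from its index. Suppose that a randomized algorithm with an NP oracle, running in time polynomial in the input size and $1/\varepsilon$, returns with probability $2/3$ some $\phi\in\Phi$ with
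$$\mathrm{err}(\phi)\le d^{1-\gamma}\,\mathrm{OPT}+\varepsilon.$$
Then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses. This holds even if the MDP is known and has rank at most $d$.

## 6 Optimal Representation Learning with Extra Width

We now match Theorem 3. Identify a function of $(x,a)$ with the vector of its values on $\mathcal D$, divided by $\sqrt n$. In the same way, let $y_v:=(v(x_i'))_{i\le n}/\sqrt n$, so that $\|y_v\|\le1$. Let $U_\phi\subseteq\mathbb R^n$ be the span of the coordinates of $\phi$, and let $P_U$ be the orthogonal projection onto a subspace $U$.

The algorithm first learns a fractional representation in
$$\mathcal K:=\{A\in\mathbb R^{n\times n}:\ 0\preceq A\preceq I,\ \operatorname{tr}A\le d\},$$
and then rounds it to a subspace.

**Algorithm 1 (Fractional fitting and rounding).** Set $T=\lceil d/\varepsilon^2\rceil$, $\eta=\sqrt{d/T}$, $B=\sqrt{D/\varepsilon}$, $S_1=\{0\}$ and $A_1=0$.

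1. For $t=1,\dots,T$:
   - **(Witness)** Maximize $\|P_{S_t+U_\phi}y_v\|^2-y_v^\top A_ty_v$ over $(v,\phi)\in\mathcal V\times\Phi$. Call the maximizer $(v_t,\phi_t)$ and the value $W_t$.
   - **(Fit)** Set $S=S_t+U_{\phi_t}$. While $\max_{\phi\in\Phi}\|P_{U_\phi}(I-P_S)y_{v_t}\|>\varepsilon$, add the maximizing $U_\phi$ to $S$. Then set $S_{t+1}=S$ and $z_t=P_Sy_{v_t}$.
   - **(Update)** Let $A_{t+1}$ be the Frobenius projection of $A_t+\eta z_tz_t^\top$ onto $\mathcal K$.
2. Let $\hat t$ minimize $W_t$. Round $A=A_{\hat t}$ to a subspace $U\subseteq\operatorname{range}(A)$ of dimension at most $D$.
3. Write an orthonormal basis of $U$ as linear combinations of the collected features. This defines a map $\psi_0$ on all of $\mathcal X\times\mathcal A$. Return $\psi=\psi_0\,\mathbf 1\{\|\psi_0\|\le B\}/B$.

The witness step has arity one, and the fit step is least squares over $\Phi$ with a single target. We use one of two rounding rules.

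**Threshold rounding.** Let $U$ be spanned by the eigenvectors of $A$ with eigenvalue above $d/(D+1)$.

**Gaussian rounding.** Fix $r\in(1,r^*]$, and put $\kappa=(r-1)/2$ and $L=(r+1)/2$. For each eigenvalue $\lambda$ of $A$, let
$$\mu=\beta(r)(1-\lambda)+\varepsilon,\qquad c=\min\{L\lambda,\ 1-\varepsilon^2\kappa/L\}.\tag{4}$$
Let $C$ have the eigenvectors of $A$ and the eigenvalues $\frac{\mu c}{(1+\mu)(1-c)}$. Let $U$ be the span of $D$ independent draws from $N(0,C)$.

**Theorem 5.** Fix $\varepsilon,\delta\in(0,1)$ and $D\ge d$. Algorithm 1 makes $O(d/\varepsilon^4)$ oracle calls. Given $n=\mathrm{poly}(D,1/\varepsilon)\log(2|\Phi||\mathcal V|/\delta)$ samples, with probability at least $1-\delta$ it returns $\psi$ with $\|\psi\|\le1$ and
$$\mathrm{err}\big(\psi;\sqrt{D/\varepsilon}\big)\le(1+\beta)\,\mathrm{OPT}+(5\beta+4)\varepsilon,$$
where:

(a) $\beta=\frac{D+1}{D+1-d}$ under threshold rounding;

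(b) $\beta=\beta(r)$ under Gaussian rounding, provided $D\ge1+\big(\sqrt{rd}+\sqrt{2\ln(2/\delta)}\big)^2$.

Theorems 1(b), 3 and 5(b), with the continuity of $\alpha$, give our main conclusion.

**Corollary 6.** For every $r>1$, the optimal factor at width $\lfloor rd\rfloor$ and polynomial oracle cost tends to $\alpha(r)$ as $d\to\infty$. This limit equals the factor of the min-max-min oracle if and only if $r\ge3+2\sqrt2$.

## 7 Proofs

### 7.1 Proof Outline

**Lower bounds.** Discriminators correspond to unit vectors $u\in\mathbb R^m$, and the best feature map corresponds to a random subspace. We make two changes that depend on this subspace. First, we delete the few discriminators that lie unusually far from it. A minimization oracle exhibits discriminators that are present, and it does not notice that rare ones are absent. Second, we add a hidden bias to the discriminators that lie unusually close to it. The benchmark has room to absorb this bias, and the learner mistakes it for noise.

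The learner's output is then almost independent of the subspace. Its worst discriminator bisects the smallest angle between that subspace and the directions the learner omitted. Random matrix theory gives this angle, and the best choice of $m$ gives $\alpha(r)$.

**Upper bound.** Let $P^*:=P_{U_{\phi^*}}$. The loop finds a fractional $A$ whose estimable error is at most about $\mathrm{OPT}$. It then suffices to round $A$ so that
$$P^*-P_U\preceq\beta(I-A)+\varepsilon I,\tag{5}$$
without knowing $P^*$. This holds when $U^\perp$ avoids a certain quadratic cone. The covariance $C$ is chosen so that, after rescaling, this cone has squared Gaussian width at most $rd$ for every possible $P^*$.

### 7.2 The Hard Instances

The construction has three parameters: an integer $m>D$, a scale $\ell\ge0$ and an interval $\mathcal I$. Put
$$p=\frac{d-1}{m},\qquad s=\frac1{2(1+\ell)(m+m^2)},\qquad J=100m^2(n+D+1)^2 .$$
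Let $P$ be a uniformly random orthogonal projection of rank $d-1$ on $\mathbb R^m$, and write $q(u):=\|Pu\|^2$. Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs.

**Dynamics.** The initial state $(\xi,j)$ is uniform on $\{\pm1\}^m\times[J]$. The actions are $a=\pm1$, and $\rho$ chooses them uniformly. The next state is $(\iota,b)$, where $\iota$ is uniform on $[m]\cup[m]^2$ and $b\in\{\pm1\}$ has mean
$$\frac{a\,\xi_i}{1+\ell}\quad\text{if }\iota=i,\qquad\qquad\frac{\ell\,a\,\sigma_j\,(P-pI)_{ii'}}{1+\ell}\quad\text{if }\iota=(i,i').$$
The process then moves to a fixed terminal state. There are $2(m+m^2)$ next states, all equally likely under $\rho$. This gives the rank and reachability bounds claimed in Section 5.

**Discriminators.** For a unit vector $u$, define
$$v_u(i,b)=\frac{1+bu_i}2,\qquad v_u((i,i'),b)=\frac{1+bu_iu_{i'}}2 .$$
The backup of $v_u$ is
$$g_u=\tfrac12+s\,a\big(\langle u,\xi\rangle+\ell\,(q(u)-p)\,\sigma_j\big).\tag{6}$$
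The $m+2$ functions $1,\ a\xi_1,\dots,a\xi_m$ and $a\sigma_j$ of $(\xi,j,a)$ are orthonormal in $L^2(\rho)$.

Let $\mathcal N$ be a $(1/m)$-net of the unit sphere with $\log|\mathcal N|=O(m\log m)$. Call $u\in\mathcal N$ *retained* if $q(u)\in\mathcal I$. Give each $u\in\mathcal N$ an independent uniform key $k(u)\in[Y]$, where $Y=100Q$.

The class $\mathcal V$ is indexed by $\mathcal N\times[Y]$. Its member $(u,k)$ is $v_u$ if $u$ is retained and $k=k(u)$. Otherwise it is the constant $1/2$. When $\mathcal I=[0,1]$ we take $Y=1$.

**Features.** For an $m\times(d-1)$ matrix $W$ with orthonormal columns, let
$$\phi_W=\tfrac1{\sqrt2}\big(1,\ aW^\top\xi/\sqrt m\big).$$
Let $\Phi$ consist of $e^{O(m^2\log m)}$ such maps, chosen so that every projection of rank $d-1$ is within $1/m$ of some $WW^\top$ in operator norm.

Take $WW^\top$ this close to $P$, and let $\theta=\sqrt2\,(1/2,\ s\sqrt m\,W^\top u)$. Then $\|\theta\|\le1$, and by Eq. (6) the error on $v_u$ is $s^2\big(1-\|W^\top u\|^2+\ell^2(q(u)-p)^2\big)$. The constant discriminator is fitted exactly. Every instance therefore satisfies
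$$\mathrm{OPT}\le s^2\Big(\frac1m+\sup_{q\in\mathcal I}\big\{1-q+\ell^2(q-p)^2\big\}\Big).\tag{7}$$

Let $\pi:=\mathbb P[q(u)\notin\mathcal I]$, which is the same for every unit vector $u$.

**Lemma 7.** Run a learner of width $D$, with $n$ episodes and oracle cost $Q$, on the random instance. Its output $\psi$ determines a subspace $Z\subseteq\mathbb R^m$ of dimension $m-D$ with two properties.

(i) With probability at least $0.99$, all unit vectors $u\in\mathbb R^m$ and $z\in Z$ satisfy
$$\mathrm{err}(\psi,v_u;\infty)\ge s^2\Big(\langle u,z\rangle^2+\ell^2(q(u)-p)^2-\frac{(1+\ell)^2}{m}\Big).\tag{8}$$

(ii) The law of $(P,Z)$ is within total variation distance $0.02+Q\pi$ of a law under which $P$ is uniform and independent of $Z$. If $\mathcal I=[0,1]$, the distance is at most $0.02$ even with unrestricted access to $\mathcal V$.

*Proof.* Requiring $a\langle z,\xi\rangle$ to be orthogonal to every coordinate of $\psi$ imposes $D$ linear constraints on $z$. Let $Z$ be an $(m-D)$-dimensional space of solutions, chosen by a fixed rule.

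(i) Let $\Pi$ be the projection in $L^2(\rho)$ onto the span of the constant function and the coordinates of $\psi$. Write $a\sigma$ for the function $a\sigma_j$, and decompose it as $\sum_{j'}\sigma_{j'}f_{j'}$ with $f_{j'}=a\mathbf 1\{j=j'\}$. The $f_{j'}$ are orthogonal and have squared norm $1/J$.

The labels $j'$ seen by the learner contribute a function of squared norm at most $n/J$. Given the run, the other signs are independent and uniform. Hence
$$\mathbb E\|\Pi(a\sigma)\|^2\le\frac nJ+\mathbb E\sum_{j'}\|\Pi f_{j'}\|^2\le\frac{n+D+1}{J}.$$
By Markov's inequality, $\|\Pi(a\sigma)\|\le1/m$ with probability at least $0.99$.

Since $\Pi$ annihilates $a\langle z,\xi\rangle$, we have $\|\Pi(a\langle u,\xi\rangle)\|^2\le1-\langle u,z\rangle^2$. Put $w=\ell|q(u)-p|\le\ell$. By Eq. (6) and Pythagoras,
$$\frac{\mathrm{err}(\psi,v_u;\infty)}{s^2}\ge1+w^2-\Big(\sqrt{1-\langle u,z\rangle^2}+\frac wm\Big)^2,$$
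which implies Eq. (8).

(ii) We compare three runs.

- Run 1 is the real one.
- Run 2 replaces $\sigma_j$ by a fresh uniform sign in each episode.
- Run 3 is as Run 2, except that every $u\in\mathcal N$ is treated as retained.

Runs 1 and 2 can be coupled to agree unless a label $j$ repeats. This has probability at most $n^2/J\le0.01$.

In Runs 2 and 3, the bit $b$ is uniform whenever $\iota$ is a pair. The episodes can therefore be generated without reference to $P$, and we use the same randomness for both runs. Run 3 is independent of $P$. If $\mathcal I=[0,1]$, Runs 2 and 3 coincide and we are done.

Otherwise, call an index *bad* if it equals $(u,k(u))$ with $q(u)\notin\mathcal I$. The discriminator classes of Runs 2 and 3 differ only at bad indices. In each run, the oracle's answers involve at most $Q$ indices.

Run 3 is independent of $P$, so its answers involve a bad index with probability at most $Q\pi$. Given $P$, Run 2 is independent of the keys of the vectors that are not retained. So its answers involve a bad index with probability at most $Q/Y=0.01$.

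Suppose neither event occurs, and that the two runs agree up to some query. Let $F_2,F_3$ be its objectives in the two runs, and let $\omega_2,\omega_3$ be the answers. Neither answer involves a bad index, so
$$F_2(\omega_2)=F_3(\omega_2)\ge F_3(\omega_3)=F_2(\omega_3)\ge F_2(\omega_2).$$
Both answers thus minimize both objectives. The oracle returns the first minimizer, so $\omega_2=\omega_3$. By induction the runs have the same output, which proves (ii). ∎

We use two further observations below. First, moving $u$ to its nearest point in $\mathcal N$ changes $q(u)$ by at most $2/m$, and it changes the bracket in Eq. (8) by $O((1+\ell)^2/m)$. Second, a failure probability of $3/4$ on the random instance gives the same failure probability on some fixed instance.

### 7.3 Proofs for Min-Max-Min Representation Learning

**Proof of Theorem 1(a).** By Fact A, with probability $1-\delta$ every loss in Eq. (3) is within $\varepsilon/4$ of its mean. By Eq. (2), the objective is then within $\varepsilon/2$ of
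$$R(\phi):=\max_v\Big\{\mathrm{err}(\phi,v;\sqrt d)-\min_{\tilde\phi\in\Phi}\mathrm{err}(\tilde\phi,v;\sqrt d)\Big\}.$$
Thus $R(\hat\phi)\le R(\phi^*)+\varepsilon\le\mathrm{OPT}+\varepsilon$. The subtracted minimum is at most $\mathrm{OPT}$ for each $v$, and the claim follows. ∎

**Proof of Theorem 1(b).** Take $\ell=1$ and $\mathcal I=[0,1]$. The expression in Eq. (7) is convex in $q$, so $\mathrm{OPT}\le s^2(1+p^2+1/m)$.

Suppose $P$ is independent of $Z$. A uniform unit vector in $\operatorname{range}(P)$ then has expected squared distance $D/m$ from $Z$. So with probability at least $0.9$ there are unit vectors $u$ and $z\in Z$ with $q(u)=1$ and $\langle u,z\rangle^2\ge1-10D/m$.

By Lemma 7, in the real run $\mathrm{err}(\psi)\ge s^2(2-O(D/m))$ with probability at least $0.87$. Take $m=\lceil C_0D/\gamma\rceil$ for a large absolute constant $C_0$. ∎

### 7.4 Proofs of the Lower Bounds for Minimization Oracles

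**Proof of Theorem 2.** Take $m=D+1$, $\ell=0$ and $\mathcal I=[1-\Delta-2/m,\,1]$, where
$$\Delta=\frac{\big(\sqrt{D-d+2}+\sqrt{2\ln(100Q)}\big)^2}{m}.$$
The projection $I-P$ has rank $D-d+2$. By Fact B, any fixed unit vector $u$ has $q(u)<1-\Delta$ with probability at most $1/(100Q)$. In particular, $Q\pi\le0.01$.

The space $Z$ is spanned by one unit vector $z$. By Lemma 7, with probability at least $0.95$ both Eq. (8) and $q(z)\ge1-\Delta$ hold. The net point $u$ nearest to $z$ is then retained, and $\langle u,z\rangle^2\ge1-1/m^2$. Hence
$$\mathrm{err}(\psi)\ge s^2(1-2/m)\ge s^2/2 .$$
On the other hand, Eq. (7) gives
$$\mathrm{OPT}\le s^2\Big(\Delta+\frac3m\Big)=s^2\cdot O\Big(\frac{D-d+\log(2Q)}{D}\Big).$$
Since $s^2=\Theta(D^{-4})$, the theorem follows. ∎

**Proof of Theorem 3.** Let $t=(r-1)/(2\sqrt r)$, which lies in $(0,1)$ because $r<r^*$. Put
$$p_0=\frac{1-t^2}{r-t^2},\qquad m=\lceil d/p_0\rceil .$$
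Then $1-p_0=(r-1)/(r-t^2)$ and $1-rp_0=t^2(1-p_0)>0$. As $d\to\infty$, we have $p\to p_0$ and $\dim Z/m\to1-rp_0$. These limits sum to less than one.

For these proportions, the constant in Fact C is $\chi=\sqrt r\,p_0+t(1-p_0)$. It satisfies
$$\frac{\chi}{1-p_0}=\frac{1-t^2}{2t}+t=\frac{1+t^2}{2t}=\beta(r).\tag{9}$$
Let $\tau=(1+\chi)/2$, and note that $p_0<\chi\le\tau\le1$. For a small constant $\zeta>0$, take
$$\ell=(\tau-p_0)^{-1/2},\qquad\mathcal I=[p_0-\zeta,\ \tau+\zeta].$$
By Fact B, $\pi\le e^{-\Omega(d)}$. So $Q\pi\le0.01$ once $c$ is small enough and $d$ is large.

*The benchmark.* The convex function $1-q+\ell^2(q-p_0)^2$ equals $1-p_0$ at both $q=p_0$ and $q=\tau$. By Eq. (7),
$$\mathrm{OPT}\le s^2\big(1-p_0+O(\zeta)+o(1)\big),\tag{10}$$
where the implied constant depends only on $r$.

*The learner.* By Fact C and Lemma 7, with probability at least $0.9$, Eq. (8) holds and some unit $z\in Z$ has $\|Pz\|\ge\chi-o(1)$. Write
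$$z=\cos\vartheta\,e_1+\sin\vartheta\,e_2,$$
with unit vectors $e_1\in\operatorname{range}(P)$ and $e_2\in\ker P$. Here $0\le\vartheta\le\vartheta_0+o(1)$, where $\vartheta_0=\arccos\chi$.

Let $u=\cos(\vartheta_0/2)\,e_1+\sin(\vartheta_0/2)\,e_2$. Then
$$q(u)=\cos^2(\vartheta_0/2)=\tau,\qquad\langle u,z\rangle^2=\cos^2(\vartheta-\vartheta_0/2)\ge\tau-o(1).$$
For large $d$, the net point nearest to $u$ is retained. Eqs. (8) and (9) give
$$\frac{\mathrm{err}(\psi)}{s^2}\ge\tau+(\tau-p_0)-o(1)=1-p_0+\chi-o(1)=(1-p_0)\,\alpha(r)-o(1).$$
Compare this with Eq. (10), choosing $\zeta$ small in terms of $r$ and $\gamma$. For large $d$,
$$\mathrm{err}(\psi)-(\alpha(r)-\gamma)\,\mathrm{OPT}\ge\gamma(1-p_0)s^2/2=\Omega(D^{-4}).\qquad∎$$

**Proof of Theorem 4.** We decide whether a formula $\exists y\in\{0,1\}^N\ \forall y':\mathcal C(y,y')$ is true. Choose a perfect square $m=\mathrm{poly}(N)$ so that $d=m+1$ and $\Delta=2(N+5)/m$ satisfy $d^{1-\gamma}\Delta\le1/4$.

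Draw $G$ uniformly from $\mathbb F_2^{m\times N}$, and let $u_y=(-1)^{Gy}/\sqrt m$, coordinatewise. For $y\ne\tilde y$, the inner product $\langle u_y,u_{\tilde y}\rangle$ is an average of $m$ independent signs, and it depends only on $y\oplus\tilde y$. By Hoeffding's inequality and a union bound, with probability at least $0.98$ all these inner products have square at most $\Delta$.

Use the dynamics of Section 7.2 with $\ell=0$ and $J=1$. They are affine in $a\xi$, so they have rank at most $d$. Let $\Phi$ consist of the maps
$$\phi_y=\tfrac12\big(1,\ a(I-u_yu_y^\top)\xi/\sqrt m\big)\in\mathbb R^d .$$
Let the discriminator with index $(y,y')$ be $v_{u_y}$ if $\mathcal C(y,y')$ is false, and the constant $1/2$ otherwise. By Eq. (6), the error of $\phi_y$ on $v_u$ is $s^2\langle u_y,u\rangle^2$. It is attained at $\theta=(1,\,2s\sqrt m\,u)$, which has norm at most $\sqrt d$.

If the formula is true with witness $y^*$, then $v_{u_{y^*}}$ is absent from $\mathcal V$, so $\mathrm{OPT}\le s^2\Delta$. With $\varepsilon=s^2/4$, the algorithm returns some $\phi_y$ with error at most $s^2/2$. Every non-witness has error at least $s^2$, so $y$ is a witness.

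One NP query checks whether the returned $y$ is a witness, so a false formula is never accepted. Repeating the procedure gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The collapse follows from the theorem that $\mathrm{NP}\subseteq\mathrm{BPP}$ implies $\mathrm{PH}\subseteq\mathrm{BPP}$ (Zachos, 1988), applied relative to an NP oracle. ∎

### 7.5 Proofs for Rounding

**Lemma 8.** Let $A\in\mathcal K$, and let $P^*$ be any fixed projection of rank at most $d$. Both rounding rules give $U\subseteq\operatorname{range}(A)$ with $\dim U\le D$. For $\beta$ and $D$ as in Theorem 5, Eq. (5) always holds under threshold rounding, and it holds with probability at least $1-\delta/2$ under Gaussian rounding.

*Proof.* For threshold rounding, $\operatorname{tr}A\le d$ implies that at most $D$ eigenvalues exceed $d/(D+1)$. The others satisfy $\beta(1-\lambda)\ge1$. So $P^*-P_U\preceq I-P_U\preceq\beta(I-A)$.

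For Gaussian rounding, $c=0$ whenever $\lambda=0$, so $U\subseteq\operatorname{range}(A)$. We prove Eq. (5) in three steps.

*Step 1: a scalar inequality.* We claim that the quantities in Eq. (4) satisfy $(1-c)(1+c/\kappa)<\mu^2$. Equivalently,
$$c(1-c)<\kappa\,(\mu^2-1+c).\tag{11}$$
We use the identities $L=\kappa+1$, $\ L+\kappa=r$, $\ r+\kappa^2=L^2$ and $\beta=L^2/(2\kappa\sqrt r)$.

If $c=1-\varepsilon^2\kappa/L$, then $(1-c)(1+c/\kappa)<\varepsilon^2\le\mu^2$.

If $c=L\lambda$, the positive numbers $r(1-c)/\kappa$ and $\kappa+c$ sum to $L^2(1-\lambda)/\kappa$. By the AM-GM inequality,
$$r(1-c)(1+c/\kappa)\le\frac{L^4(1-\lambda)^2}{4\kappa^2}=r\beta^2(1-\lambda)^2<r\mu^2 .$$

*Step 2: a trace bound.* Let $K=\big((1+\varepsilon)I+\beta(I-A)\big)^{-1}$, which has eigenvalues $1/(1+\mu)$. Define three further matrices with the eigenvectors of $A$:

| Matrix | Eigenvalue |
|---|---|
| $G_0=C+I-K$ | $\dfrac{\mu}{(1+\mu)(1-c)}$ |
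| $\Lambda=I-K-KG_0^{-1}K$ | $\dfrac{\mu^2-1+c}{\mu(1+\mu)}$ |
| $\Gamma=KG_0^{-1}CG_0^{-1}K$ | $\dfrac{c(1-c)}{\mu(1+\mu)}$ |

We have $G_0\succ0$, and $CG_0^{-1}$ has eigenvalues $c$. By Eq. (11), $\Lambda\succ0$ and $\Gamma\preceq\kappa\Lambda$.

Write $P^*=VV^\top$ with $V^\top V=I$. Set
$$N=K^{-1}-P^*\succeq\varepsilon I,\qquad G=C+I-N^{-1}.$$
The Woodbury identity, applied to $N^{-1}$, gives
$$G=G_0-KV\big(V^\top(I-K)V\big)^{-1}V^\top K .$$
So $G$ and $V^\top\Lambda V$ are the two Schur complements of
$$\begin{pmatrix}G_0&KV\\V^\top K&V^\top(I-K)V\end{pmatrix}.$$
Since $G_0$ and $V^\top\Lambda V$ are positive definite, so is $G$. Moreover,
$$G^{-1}=G_0^{-1}+G_0^{-1}KV(V^\top\Lambda V)^{-1}V^\top KG_0^{-1}.$$
Using $c\le L\lambda$, we conclude that
$$\operatorname{tr}(CG^{-1})=\operatorname{tr}(CG_0^{-1})+\operatorname{tr}\big[(V^\top\Lambda V)^{-1}V^\top\Gamma V\big]\le L\operatorname{tr}A+\kappa d\le rd.\tag{12}$$

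*Step 3: avoiding the cone.* Let
$$\mathcal B=\{z:\ z^\top N^{-1}z>\|z\|^2\}=\{z:\ z^\top Gz<z^\top Cz\}.$$
Suppose $U^\perp\cap\mathcal B=\emptyset$. For any $y$ and $z=(I-P_U)y$, Cauchy–Schwarz gives
$$\|z\|^2=\langle z,y\rangle\le(z^\top N^{-1}z)^{1/2}(y^\top Ny)^{1/2}\le\|z\|\,(y^\top Ny)^{1/2}.$$
Hence $I-P_U\preceq N$, which is Eq. (5).

It remains to bound the probability that $U^\perp$ meets $\mathcal B$. We may assume that $\mathcal B$ is nonempty. Every $z\in\mathcal B$ has $C^{1/2}z\neq0$, so we can define
$$E=\big\{C^{1/2}z/\|C^{1/2}z\|:\ z\in\mathcal B\big\}.$$
For a standard Gaussian vector $\mathbf g$ and any $z\in\mathcal B$,
$$\langle\mathbf g,C^{1/2}z\rangle\le\|G^{-1/2}C^{1/2}\mathbf g\|\,\|G^{1/2}z\|\le\|G^{-1/2}C^{1/2}\mathbf g\|\,\|C^{1/2}z\|.$$
By Jensen's inequality and Eq. (12), the Gaussian width of $E$ is at most $\sqrt{\operatorname{tr}(CG^{-1})}\le\sqrt{rd}$.

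The space $U$ is spanned by $C^{1/2}\mathbf g_1,\dots,C^{1/2}\mathbf g_D$ for independent standard Gaussian vectors $\mathbf g_i$. So $U^\perp$ meets $\mathcal B$ only if some point of $E$ is orthogonal to every $\mathbf g_i$. By Fact D, this has probability at most
$$\exp\big(-(\sqrt{D-1}-\sqrt{rd})^2/2\big)\le\delta/2.\qquad∎$$

### 7.6 Proof of Theorem 5

**Oracle calls.** Each addition in the fit step lowers $\|(I-P_S)y_{v_t}\|^2$ by more than $\varepsilon^2$. So there are at most $1/\varepsilon^2$ additions per round and $O(d/\varepsilon^4)$ calls in total. The algorithm collects at most $M-1$ feature maps, where $M=1+T\lceil1+\varepsilon^{-2}\rceil$.

**Deviation bound.** Let $\mathcal F$ contain all functions
$$\mathrm{clip}_{[-B,B]}\big(\langle\varphi,\theta\rangle\,\mathbf 1\{\varphi^\top\Sigma\,\varphi\le1\}\big),$$
where $\varphi$ concatenates $M$ members of $\Phi$, and $\theta$ and $\Sigma$ are arbitrary. For fixed $\varphi$, the subgraph of such a function is a fixed Boolean combination of $O(1)$ halfspaces in dimension $O((dM)^2)$. Hence $\mathcal F$ is a union of $|\Phi|^M$ classes of pseudo-dimension $O((dM)^2)$.

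By Fact A, with probability $1-\delta/2$ we have $|\mathcal L_{\mathcal D}-\mathcal L|\le\varepsilon$ on $\mathcal F\times\mathcal V$. We work on this event. For every $v$, and every $S$ spanned by at most $M$ feature maps,
$$\|(I-P^*)y_v\|^2\le\nu_v+\mathrm{OPT}+\varepsilon,\qquad\|(I-P_S)y_v\|^2\ge\nu_v-\varepsilon.\tag{13}$$
The first bound holds because $\sqrt d\le B$, so the best predictor for $\phi^*$ lies in $\mathcal F$. The second holds because clipping the least-squares predictor can only lower its empirical loss, and every population loss is at least $\nu_v$.

**The fractional solution.** Projection onto $\mathcal K$ keeps the eigenvectors and maps each eigenvalue $\lambda$ to $\mathrm{clip}_{[0,1]}(\lambda-\lambda_0)$, for some $\lambda_0\ge0$. By induction, $\operatorname{range}(A_t)\subseteq S_t$. Since $S_{t+1}\supseteq S_t+U_{\phi_t}$, it follows that
$$W_t\le z_t^\top(I-A_t)z_t .$$

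The stopping rule of the fit step gives $\|P^*(y_{v_t}-z_t)\|\le\varepsilon$, and so $\|P^*z_t\|^2\ge\|P^*y_{v_t}\|^2-2\varepsilon$. With Eq. (13),
$$z_t^\top(I-P^*)z_t\le\|(I-P^*)y_{v_t}\|^2-\|y_{v_t}-z_t\|^2+2\varepsilon\le\mathrm{OPT}+4\varepsilon.$$

Because $P^*\in\mathcal K$ and $\|z_t\|\le1$,
$$\|A_{t+1}-P^*\|_F^2\le\|A_t-P^*\|_F^2-2\eta\,z_t^\top(P^*-A_t)z_t+\eta^2 .$$
Summing over $t$ gives
$$\frac1T\sum_{t=1}^Tz_t^\top(P^*-A_t)z_t\le\frac d{2\eta T}+\frac\eta2\le\varepsilon.$$
Combining these bounds, $W_{\hat t}\le\frac1T\sum_tW_t\le\mathrm{OPT}+5\varepsilon$.

**The rounded solution.** Given the data, $A$ and $P^*$ are fixed. By Lemma 8, Eq. (5) holds with probability at least $1-\delta/2$.

Fix $v$, and let $\bar y$ be the projection of $y_v$ onto $S_{\hat t}+U_{\phi^*}$. This space contains the ranges of $P^*$, $P_U$ and $A$. Therefore
$$y_v^\top(P^*-P_U)y_v=\bar y^\top(P^*-P_U)\bar y\le\beta\big(\|\bar y\|^2-y_v^\top Ay_v\big)+\varepsilon\le\beta W_{\hat t}+\varepsilon.$$
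The last step holds because $(v,\phi^*)$ was a candidate in the witness step of round $\hat t$. By Eq. (13),
$$\|(I-P_U)y_v\|^2\le\nu_v+(1+\beta)\,\mathrm{OPT}+(5\beta+2)\varepsilon.$$

**The returned features.** On the sample, $P_Uy_v$ corresponds to $\langle\psi_0,\theta\rangle$ for some $\|\theta\|\le1$. The sample mean of $\|\psi_0\|^2$ is $\dim U\le D$. So the indicator in Step 3 vanishes on at most a fraction $D/B^2=\varepsilon$ of the sample, and each such point then has loss at most $1$.

The predictor $f=\langle\psi,B\theta\rangle$ is bounded by $B$ and lies in $\mathcal F$. Hence
$$\mathcal L(f,v)\le\mathcal L_{\mathcal D}(f,v)+\varepsilon\le\|(I-P_U)y_v\|^2+2\varepsilon.$$
Subtracting $\nu_v$ and using Eq. (2) completes the proof. ∎

## 8 Conclusion

The reduction from min-max-min to simpler oracles relies on realizability. Without it, every efficient reduction loses a factor of nearly $d$ at the original width. Extra width removes this loss along the curve $\alpha(r)$, which reaches the statistical limit at $r=3+2\sqrt2$.

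Our results concern the backup error at one level, with misspecification measured by the discriminators. We do not prove lower bounds on the value of a downstream policy, or under the stronger promise that some candidate approximates the transitions in total variation. At width exactly $d$, a logarithmic gap remains.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- P. Amortila, N. Jiang, C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. ICML, 2023.
- A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. Machine Learning, 2008.
- R. Arora, A. Cotter, N. Srebro. Stochastic optimization of PCA with capped MSG. NeurIPS, 2013.
- M. Bellemare et al. A geometric perspective on optimal representations for reinforcement learning. NeurIPS, 2019.
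- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika, 2001.
- V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. Foundations of Computational Mathematics, 2012.
- B. Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. Probability Theory and Related Fields, 2005.
- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.
- Y. Duan, C. Jin, Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. ICML, 2021.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.
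- N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
- D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. Information and Computation, 1992.
- R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.
- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997, 2023.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. JMLR, 2024. arXiv:2102.07035.
- D. Rohatgi, D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- Z. Song, A. Vakilian, D. Woodruff, S. Zhou. On socially fair low-rank approximation and column subset selection. arXiv:2412.06063, 2024.
- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. NeurIPS, 2019.
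- C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS, 1999.
- K. Wachter. The limiting empirical measure of multiple discriminant ratios. Annals of Statistics, 1980.
- M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. JMLR, 2008.
- S. Zachos. Probabilistic quantifiers and games. Journal of Computer and System Sciences, 1988.
- X. Zhang, Y. Song, M. Uehara, M. Wang, A. Agarwal, W. Sun. Efficient reinforcement learning in block MDPs: A model-free representation learning approach. ICML, 2022.

## Appendix A: Auxiliary Results

**Fact A (Uniform convergence; Haussler, 1992).** Let $\mathcal F$ be a union of $N$ classes of functions into $[-B,B]$, with $B\ge1$, each of pseudo-dimension at most $k$. If
$$n\ge\tilde O\big(B^4(k+\log(N|\mathcal V|/\delta))/\varepsilon^2\big),$$
then with probability at least $1-\delta$ we have $|\mathcal L_{\mathcal D}(f,v)-\mathcal L(f,v)|\le\varepsilon$ for all $f\in\mathcal F$ and $v\in\mathcal V$.

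**Fact B (Random projections).** Let $R$ be a uniformly random projection of rank $k$ on $\mathbb R^m$, and let $u$ be a unit vector. For all $t,\zeta>0$ and an absolute constant $c>0$,
$$\mathbb P\big[m\|Ru\|^2\ge(\sqrt k+t)^2\big]\le e^{-t^2/2},\qquad\mathbb P\Big[\big|\|Ru\|^2-k/m\big|>\zeta\Big]\le2e^{-c\zeta^2m}.$$
The first bound is Lemma 2.2(b) of Dasgupta and Gupta (2003), combined with $\ln(1+x)\le x$. The second is Lévy's concentration inequality on the sphere.

**Fact C (Principal angles; Wachter, 1980; see also Collins, 2005).** Let $P$ be a uniformly random projection on $\mathbb R^m$, and let $Z$ be a fixed subspace. Suppose that $\operatorname{rank}(P)/m\to p_1>0$ and $\dim Z/m\to p_2>0$, with $p_1+p_2<1$. The empirical distribution of the squared cosines of the principal angles between $\operatorname{range}(P)$ and $Z$ converges in probability to a law whose support has right endpoint $\chi^2$, where
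$$\chi=\sqrt{p_1(1-p_2)}+\sqrt{p_2(1-p_1)}.$$
In particular, with probability $1-o(1)$, some unit $z\in Z$ has $\|Pz\|\ge\chi-o(1)$.

**Fact D (Escape through a mesh; Gordon, 1988; see also Chandrasekaran et al., 2012).** Let $E$ be a subset of the unit sphere with Gaussian width $w=\mathbb E\sup_{x\in E}\langle\mathbf g,x\rangle\le\sqrt{D-1}$. The kernel of a standard Gaussian matrix with $D$ rows meets $E$ with probability at most $\exp\big(-(\sqrt{D-1}-w)^2/2\big)$.
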